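\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\BHOT}{\mathrm{BHOT}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tW}{\widetilde{\mathbf{W}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tree}{\textsc{bhot}-Tree}

\title{A One-Lemma Proof of the Tree Bound for\\ Mini-Batch Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching the mini-batches of two datasets gives an upper bound on the Optimal
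Transport (OT) cost between them. Alvarez-Melis, Fusi, Mackey and Wagner showed
that two nested random quadtrees find, in near-linear time, a matching within a
polylogarithmic factor of the best one. We give a short, self-contained proof,
in which one elementary lemma is applied to each tree and Markov's inequality is
applied once. The argument needs no tree metric and no estimate of the aspect
ratio of the intermediate embedding. It also sharpens the factor: for $N$ points
in $\R^d$ with aspect ratio $\Phi$, split into $k$ batches, we obtain
$O(\log N\cdot\min\{\log N,\log(d\Phi)\}\cdot\log^2k)$ in place of
$O(\log^2N\cdot\log^2(d\Phi)\cdot\log k)$.
\end{abstract}

\section{Introduction}

When two datasets are too large for an OT solver, one can cut each into $k$
mini-batches, pair the batches, and average the $k$ resulting OT costs. Every
pairing gives an upper bound on the full cost. The smallest of these is the
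\emph{batch-hierarchical OT bound}, $\BHOT$. Evaluating it directly means solving
$k^2$ batch problems.

\citet{afmw} avoid this expense with an algorithm called \tree. A first quadtree
turns each batch into a sparse vector, and a second quadtree matches these
vectors greedily. Their main algorithmic result, Theorem~4.2 of that paper, says
that the matching is found in near-linear time and approximates $\BHOT$ within a
polylogarithmic factor.

Their proof, the only one we know of, imports three results: a distortion bound
for the quadtree metric, the isometric embedding of transport on a tree into
$\ell_1$, and the approximation guarantee of Flowtree. The last of these depends
on the dimension and aspect ratio of its input, which is random here. Two further
propositions therefore bound these quantities, and the proof ends by comparing
three different matchings.

In this note we replace all of these steps by one lemma, proved from scratch. It
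concerns the $\ell_1$ distance between the multiscale histograms of two measures.
On a single event of high probability, this distance bounds the cost of greedy
transport, and its expectation over that event is bounded by the optimal cost,
both up to logarithmic factors. These factors can be taken to depend only on the
number of points. The lemma can thus be applied to its own output without
examining that output, and the approximation guarantee follows in two lines. It
holds for arbitrary weights within batches, and for overlapping datasets, a case
that the original proof leaves to the reader.

\section{Related Work}

\paragraph{Coupling mini-batches.}
\citet{fatras} study the average of mini-batch OT costs, and \citet{nguyen}
couple the batches by a second OT problem. The treatment of such couplings as
upper bounds under a budget, the algorithm \tree, and its guarantee are due to
\citet{afmw}.

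\paragraph{Quadtrees and Flowtree.}
The histogram embedding comes from \citet{charikar} and \citet{it}. Its analysis
in high dimension is due to \citet{aik}, from whom we take the collision estimate
\eqref{eq:collision} and the union bound over pairs. \citet{flowtree} introduced
Flowtree. Building on \citet{bi}, they removed the aspect ratio from its guarantee
for uniform measures by discarding very coarse scales. We discard them pair by
pair, as sketched in a footnote of \citet[\S1.2.2]{cjlw}. That paper also proves
a sharper $\tilde O(\log n)$ bound for a single quadtree matching, by a much
longer argument.

\paragraph{Multiscale couplings.}
Bounding a transport cost by the mass left unmatched at each dyadic scale is a
classical device; see \citet{cnr} for an account. Thus the individual estimates
in our lemma are known. What we add is a formulation that serves both phases of
\tree\ and composes with itself, and the resulting proof.

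\paragraph{Quadtrees by sorting.}
For the running time we use the standard method of sorting points by their
interleaved binary digits \citep{chan,harpeled}. \citet{fi} use it in high
dimension for the Chamfer distance.

\section{Computing Transport on Batches and Grids}

Throughout, $\OT$ is the unregularized transport cost, with ground cost
$\|x-y\|_1$ unless stated otherwise. In asymptotic bounds, logarithms are taken
to be at least $1$, and $\tilde O(T)$ means $O(T\,\mathrm{polylog}\,T)$.

\subsection{Mini-batch notation}

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be points of $\R^d$, each list split into
$k$ batches, of sizes $n$ and $m$ respectively. We name the lists so that
$N\geq M$. The batches carry probability measures $\alpha^1,\dots,\alpha^k$ and
$\beta^1,\dots,\beta^k$. As in \citet{afmw}, all batches have equal mass, so the
full measures are $\alpha=\frac1k\sum_s\alpha^s$ and $\beta=\frac1k\sum_t\beta^t$.
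We assume that the cost matrix $C_{ij}=\|X_i-Y_j\|_1$ is not identically zero.
Its largest entry is $C_{\max}$, its smallest nonzero entry is $C_{\min}$, and its
aspect ratio is $\Phi_\bC=C_{\max}/C_{\min}$.

A \emph{batch coupling} is a nonnegative $k\times k$ matrix $\bW$ whose rows and
columns sum to $1/k$. It is a \emph{matching} if $k\bW$ is a permutation matrix.
We set
\[
  D_{st}=\OT(\alpha^s,\beta^t),\qquad
  \BHOT=\min_{\text{batch couplings }\bW}\langle\bW,\bD\rangle .
\]

\subsection{Random quadtrees}\label{sec:quadtree}

Let $U,V\subset\R^p$ be finite, and let $\Delta>0$ be at least the $\ell_1$
diameter of $U\cup V$. A \emph{random quadtree} on $(U,V)$ has $h$ \emph{grid
scales} $r=\Delta,\Delta/2,\dots,\Delta/2^{h-1}$ and one shift $\sigma$, uniform
in $[0,\Delta)^p$. Its \emph{cells} of scale $r$ are the cubes
$\sigma+r(z+[0,1)^p)$, $z\in\mathbb{Z}^p$, that meet $U\cup V$. These partitions
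are nested. Above them is a root cell containing all the points, to which we
assign scale $2\Delta$. Two points are \emph{separated} at scale $r$ if they lie
in different cells of that scale.

The depth $h$ is fixed before $\sigma$ is drawn. We require the smallest scale to
be at most $\|u-v\|_\infty$ whenever $u\in U$ and $v\in V$ are distinct, so that
such points are always separated at that scale.

For probability measures $\mu$ on $U$ and $\nu$ on $V$, the tree provides two
objects.
\begin{itemize}
\item The \emph{histogram} $f(\mu)$ has a coordinate $r\mu(Q)$ for each cell $Q$
of each grid scale $r$, and likewise $f(\nu)$. This is the Quadtree embedding.
The map $f$ is linear, and $\|f(\mu)\|_1=\sum_r r<2\Delta$.
\item A \emph{greedy coupling} visits the cells from the smallest scale up to the
root. In each cell it pairs unmatched $\mu$-mass with unmatched $\nu$-mass, in any
manner, until one of the two runs out. This is Flowtree.
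\end{itemize}

\section{Upper Bounds via Two Quadtrees}

\subsection{From batch couplings to bounds}

We first recall why batch couplings give upper bounds. This statement holds for
any cost matrix. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}[{\citealp[Theorem~4.1]{afmw}}]\label{thm:block}
Let $\bP^{st}$ be an optimal coupling of $\alpha^s$ and $\beta^t$, and let $\bW$
be a batch coupling. The matrix with blocks $W_{st}\bP^{st}$ couples $\alpha$ and
$\beta$ at cost $\langle\bW,\bD\rangle$. In particular,
$\OT(\alpha,\beta)\leq\BHOT$.
\end{theorem}

\subsection{Finding a good matching in near-linear time}

The algorithm \tree\ has two phases, which use independent shifts.
\begin{enumerate}
\item \emph{Embed.} Build a random quadtree on the two datasets, with
\[
  \Delta=2\max_{z\in\{X_i\}\cup\{Y_j\}}\|z-X_1\|_1,\qquad
  h=3+\lceil\log_2(d\Phi_\bC)\rceil,
\]
and compute the histograms $f(\alpha^s)$ and $f(\beta^t)$.
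\item \emph{Match.} Build a random quadtree on
$(\{f(\alpha^s)\}_s,\{f(\beta^t)\}_t)$, with largest grid scale $4\Delta$ and any
admissible depth. Place an atom of mass $1/k$ at the histogram of each batch,
couple the two sides greedily by pairing whole atoms, and return the resulting
matching $\tW$.
\end{enumerate}
These parameters meet the requirements of Section~\ref{sec:quadtree}. By the
triangle inequality, $\Delta$ lies between the diameter of the data and
$4C_{\max}$. Hence the smallest scale of the first tree is at most $C_{\min}/d$,
which is at most $\|X_i-Y_j\|_\infty$ when $X_i\neq Y_j$. The histograms have norm
less than $2\Delta$, so their diameter is less than $4\Delta$.

\begin{theorem}[\tree\ Guarantee]\label{thm:tree}
For $\ell_1$ costs, \tree\ can be run in time
$\tilde O(kd(n+m)\log\Phi_\bC)$. With probability at least $0.99$, its output
satisfies
\[
  \BHOT\leq\langle\tW,\bD\rangle\leq
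  O\bigl(\log N\cdot\min\{\log N,\log(d\Phi_\bC)\}\cdot\log^2k\bigr)\cdot\BHOT .
\]
\end{theorem}

Since $k\leq N$, the factor is $O(\log^2N\cdot\log(d\Phi_\bC)\cdot\log k)$. This
gives Theorem~4.2 of \citet{afmw} with a factor $\log(d\Phi_\bC)$ to spare. As in
that theorem, the time is that of finding $\tW$, and excludes solving the $k$
selected batch problems.

\begin{remark}[Size of the root]
We size each root by the $\ell_1$ diameter, whereas the appendix of \citet{afmw}
uses the coordinate range. The first tree has depth $O(\log(d\Phi_\bC))$ either
way, but the smaller root does not support the guarantee. To see this, take
$k=2$, $n=m=1$, $d\geq3$ and $w=(1,\dots,1)$, with datasets $\{0,w\}$ and
$\{e_1,w-e_1\}$. The two matchings cost $1$ and $d-1$, and $\Phi_\bC=d-1$. If the
largest grid scale is $1$, the four points are separated at every grid scale.
Their histograms then have disjoint supports and the same nonzero values. By
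symmetry, the second phase with random tie-breaking returns the worse matching
with probability $1/2$.
\end{remark}

\section{Discussion}

The two phases of \tree\ rely on the same inequality, which bounds the cost of a
greedy coupling by a distance between histograms. In the first phase, the
algorithm computes the histograms and the coupling appears only in the analysis.
In the second phase these roles are exchanged. This is why one lemma suffices. We
do not claim that the resulting factor is optimal, and the methods of
\citet{cjlw} may reduce it further. The star-based algorithm and the dual lower
bounds of \citet{afmw} are separate results, which we have not considered.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:block}}

The block matrix is the mixture of the couplings $\bP^{st}$ with weights
$W_{st}$. By linearity, its marginals are $\sum_{s,t}W_{st}\alpha^s=\alpha$ and
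$\sum_{s,t}W_{st}\beta^t=\beta$, and its cost is $\sum_{s,t}W_{st}D_{st}$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

\subsubsection{Step 1: One quadtree}

\begin{lemma}\label{lem:one}
Consider a random quadtree on $(U,V)$ with $h$ grid scales. Let
$K\geq1000|U||V|$, $\lambda=\ln K$ and $\kappa=2\min\{h,\,3+\log_2K\}$. There is
an event $G$ of probability at least $0.998$ such that, for all probability
measures $\mu$ on $U$ and $\nu$ on $V$:
\begin{enumerate}
\item[(a)] on $G$, every greedy coupling of $\mu$ and $\nu$ costs at most
$\lambda\,\|f(\mu)-f(\nu)\|_1$;
\item[(b)] $\E\bigl[\ind_G\,\|f(\mu)-f(\nu)\|_1\bigr]\leq\kappa\,\OT(\mu,\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a pair $(u,v)\in U\times V$, write $\rho=\|u-v\|_1$. The coordinates of the
shift are independent and uniform modulo each grid scale $r$, so
\begin{equation}\label{eq:collision}
  1-\frac{\rho}{r}\;\leq\;\Pr[u,v\text{ share a cell of scale }r]
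  =\prod_i\Bigl(1-\frac{|u_i-v_i|}{r}\Bigr)_{\!+}\;\leq\;e^{-\rho/r}.
\end{equation}
Let $G$ be the event that every pair is separated at all grid scales
$r<\rho/\lambda$ and at no grid scale $r>K\rho$. Because the cells are nested, the
first condition need only be checked at the largest such scale, and the second at
the smallest. By \eqref{eq:collision}, each fails for a given pair with
probability at most $1/K$. Hence $\Pr[G]\geq1-2|U||V|/K\geq0.998$.

(a) After the greedy procedure has handled a cell $Q$, the $\mu$-mass still
unmatched in $Q$ is $(\mu(Q)-\nu(Q))_+$. The total left after grid scale $r$ is
therefore
\[
  q_r=\tfrac12\sum_{Q\text{ of scale }r}|\mu(Q)-\nu(Q)|.
\]
At most $q_r$ is matched at scale $2r$, and it travels a distance at most
$2r\lambda$. This follows from $G$ below the root, and from $\rho\leq\Delta$ at
the root. Mass matched at the smallest scale does not move. The cost is thus at
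most $\lambda\sum_r2rq_r=\lambda\|f(\mu)-f(\nu)\|_1$.

(b) For point masses, $\|f(\delta_u)-f(\delta_v)\|_1$ is twice the sum of the grid
scales that separate $u$ and $v$. On $G$, none of these exceeds $K\rho$. By
\eqref{eq:collision},
\[
  \E\bigl[\ind_G\,\|f(\delta_u)-f(\delta_v)\|_1\bigr]
  \leq2\sum_{r\leq K\rho}\min\{r,\rho\}\leq\kappa\rho .
\]
For the last inequality, note that the sum has at most $h$ terms. Also, those
with $r\leq\rho$ add up to at most $2\rho$, and at most $1+\log_2K$ others remain.
For general $\mu$ and $\nu$, take an optimal coupling $\pi$ and apply the triangle
inequality to $f(\mu)-f(\nu)=\sum_{u,v}\pi(u,v)\,(f(\delta_u)-f(\delta_v))$.
\end{proof}

\subsubsection{Step 2: Two quadtrees}

Apply Lemma~\ref{lem:one} to the first tree with $K=1000NM$. This gives an event
$G_1$ and constants $\lambda_1=O(\log N)$ and
$\kappa_1=O(\min\{\log N,\log(d\Phi_\bC)\})$. Conditionally on the first shift,
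apply it to the second tree with $K=1000k^2$. This gives an event $G_2$, and the
lemma holds with the deterministic constants $\lambda_2=\ln(1000k^2)$ and
$\kappa_2=6+2\log_2(1000k^2)$, both $O(\log k)$.

Let $g$ be the histogram map of the second tree, let $\bW^*$ attain $\BHOT$, and
put
\[
  F_{st}=\|f(\alpha^s)-f(\beta^t)\|_1,\quad
  A=\tfrac1k\sum_s\delta_{f(\alpha^s)},\quad
  B=\tfrac1k\sum_t\delta_{f(\beta^t)},\quad
  Z=\|g(A)-g(B)\|_1 .
\]
A batch coupling $\bW$ couples $A$ and $B$ at cost $\langle\bW,\bF\rangle$, and
$\tW$ does so greedily. Moreover, $D_{st}$ is at most the cost of a greedy
coupling of $\alpha^s$ and $\beta^t$. Using (a) for both trees, and then (b) for
both trees, we get
\begin{gather*}
  \langle\tW,\bD\rangle\leq\lambda_1\langle\tW,\bF\rangle
  \leq\lambda_1\lambda_2Z\qquad\text{on }G_1\cap G_2,\\
  \E\bigl[\ind_{G_1}\ind_{G_2}Z\bigr]
  \leq\kappa_2\,\E\bigl[\ind_{G_1}\langle\bW^*,\bF\rangle\bigr]
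  \leq\kappa_1\kappa_2\langle\bW^*,\bD\rangle=\kappa_1\kappa_2\,\BHOT .
\end{gather*}
By Markov's inequality,
$\langle\tW,\bD\rangle\leq200\,\lambda_1\lambda_2\kappa_1\kappa_2\,\BHOT$ except
with probability at most $0.002+0.002+0.005<0.01$. The lower bound
$\BHOT\leq\langle\tW,\bD\rangle$ holds because $\tW$ is a batch coupling. This
proves the approximation guarantee.

\paragraph{Running time.}
We use the usual model for quadtree algorithms \citep[Chapter~2]{harpeled}, in
which arithmetic, floors, and locating the first binary digit where two numbers
differ take unit time.

In the first phase, we compute the cell label $\lfloor(z-\sigma)/r\rfloor$ of each
data point $z$ at each scale and sort the labels. This takes $O(Ndh\log N)$ time.
It yields the histograms as sorted lists of at most $nh$ nonzero entries each.
There are at most $2Nh$ coordinates in all, so the second shift $\tau$ can be
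drawn within the same time.

In the second phase, associate with a histogram $u$ the string that interleaves
the binary digits of the numbers $1+(u_i-\tau_i)/(4\Delta)\in(0,2)$, most
significant first. Sharing a cell of a given scale means sharing a prefix of the
corresponding length. The strings need not be written out: the first difference
between two of them is found in $O(nh)$ time, by inspecting the coordinates where
either histogram is nonzero. We can therefore sort the $2k$ strings in
$O(Nh\log k)$ time, after which every cell is an interval of the list.

Starting from singletons, join adjacent intervals in decreasing order of the
length of the prefix shared by the two neighbors at their boundary. At each join,
pair off unmatched batches from opposite sides until one side runs out. This
completes the cells from the smallest scale to the largest, so the matching is
greedy. With linked lists it takes $O(k\log k)$ further time, whatever the depth.
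The total is $O(Ndh\log N)=\tilde O(kd(n+m)\log\Phi_\bC)$. \qed

\begin{remark}
The digit operation can be avoided if the weights are uniform, or if $\bC$ has no
zero entry, as the proof in \citet{afmw} assumes. Let $\varepsilon$ be the
smallest scale of the first tree. In the first case, all histogram coordinates
are multiples of $\varepsilon/(nm)$. In the second, for all $s,t$, some cell of
scale $\varepsilon$ has $\alpha^s$-mass at least $1/n$ and no $\beta^t$-mass.
Either way, depth $h+O(\log N)$ is admissible for the second tree. Only that many
digits per coordinate then matter, and binary search with floors finds the first
difference among them in $O(\log(h+\log N))$ steps.
\end{remark}

\end{document}
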